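# COMBINATORY COMPLEXITY OF LINEAR PROBLEMS WITH FREE PRECOMPUTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how much work may be needed to turn the values of $n$ linear functionals into a nearly optimal solution of a real linear problem. The setting is the worst case. Programs are deterministic, use arithmetic and comparisons, and may precompute without charge. If the functionals are bounded on the class of problem elements, or if splines exist, then $O(n^2)$ operations suffice. If the functionals may also be replaced by their linear combinations, $\frac12 n\log_2 n+O(n)$ suffice. The order $n^2$ and the leading term $\frac12 n\log_2 n$ are best possible, even for errors in a Hilbert norm. In this model, therefore, the complexity of a linear problem can be of larger order than its information complexity.

## 1. INTRODUCTION

Let $S$ be a linear operator and let $f$ be an unknown element of a balanced convex set $\mathfrak F_0$. An algorithm recovers $Sf$ approximately from $y=\mathfrak Nf$, the values of $n$ linear functionals. Its cost has two parts: evaluating the functionals and combining their values. The second part is called combinatory complexity.

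Wasilkowski and Woźniakowski [78] looked for algorithms with small combinatory complexity and small deviation. Small deviation means that the error is nearly minimal for each $y$ separately. A linear algorithm needs only $2n-1$ operations once $n$ elements have been precomputed. They proved, however, that if the spline algorithm is unique and nonlinear, every linear algorithm has infinite deviation. They also remarked, without proof, that nonlinear spline algorithms can be expensive and do not in general benefit from precomputing (their Remark 4.1 and Section 8).

Most later work counts only the functionals. This is justified when a good linear algorithm exists. For the remaining problems it leaves two questions.

(1.1) How large is the combinatory complexity of algorithms which are nearly optimal, or which have small deviation?

(1.2) Is the complexity of a linear problem always proportional to the number of functionals needed to solve it?

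We answer both for deterministic programs built from arithmetic operations and comparisons, with unlimited precomputing (Definition 2.1). The upper bounds need a mild condition, (2.3), which holds if splines exist or if the functionals are bounded on $\mathfrak F_0$. Throughout, $\log$ has base two.

For (1.1), ask for an error within a fixed factor, greater than one, of the radius of information.

- If linear combinations of the functionals may be evaluated, $\frac12n\log n+O(n)$ operations suffice. Some problems require $\frac12n\log n-O(n\log\log n)$ steps, whichever linear functionals are used.
- For any class of permissible functionals, $O(n^2)$ operations suffice. Some problems of recovery from function values require order $n^2$ steps, whichever function values are used.
- Deviation arbitrarily close to one costs $n\log(1/\delta)+O(n)$ further operations for data at distance $\delta>0$ from the boundary of $\mathfrak N(\mathfrak F_0)$. For $n\ge2$ this order cannot be improved as $\delta\to0$.

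The answer to (1.2) is no. Let $m(\varepsilon)$ be the number of functionals needed for error $\varepsilon$. We construct two compact linear problems with values in $\ell_2$. The first permits all continuous linear functionals and has complexity of order $m(\varepsilon)\log m(\varepsilon)$. The second permits function values and has complexity of order $m(\varepsilon)^2$.

Much is known about when linear algorithms are adequate; see Traub, Wasilkowski and Woźniakowski [88], Creutzig and Wojtaszczyk [04], and Krieg and Ullrich [26]. Kon and Tempo [89] studied the linearity of spline algorithms. Werschulz and Woźniakowski [86] showed that linear algorithms can fail altogether. For bounded operators between Banach spaces they lose at most a factor $1+\sqrt n$, see Mathé [90], and a loss of this order occurs by Kashin [77]. These results do not bound the cost of nonlinear algorithms from below.

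Gaps between information and total complexity were found by Papadimitriou and Tsitsiklis [86], for a nonlinear control problem and assuming $P\ne NP$, and by Chu [94], whose gap is an arbitrary prescribed function. By Corollary 3.1 a linear problem cannot have such large gaps in our model. Novak [95] and Novak and Woźniakowski [99] discuss the real number model and the role of precomputing. We know of no earlier linear problem with a proved gap when precomputing is free.

The closest work in method is Obozov and Gasnikov [26], on convex feasibility with a separation oracle. They use precomputed trees which branch on rounded coordinates, as we do in Section 3. Their proposed lower bounds place the data near the graph of a matrix and count the real parameters on a path, as we do in Section 6. None of their results is used in our proofs.

The paper is arranged as follows. Section 2 gives the model and Section 3 the upper bounds. In Section 4 we construct a convex body from random signs. It yields the lower bound for arbitrary functionals in Section 5 and for function values in Section 6. Section 7 answers (1.2), Section 8 treats data near the boundary, and Section 9 collects the conclusions.

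## 2. BASIC CONCEPTS AND THE MODEL OF COMPUTATION

All spaces are real. We write $|\cdot|$ for the Euclidean norm, $P_E$ for the orthogonal projection onto $E$, and $\#Q$ for the number of elements of $Q$.

Let $S:\mathfrak F_1\to\mathfrak F_2$ and $T:\mathfrak F_1\to\mathfrak F_4$ be linear operators into normed spaces, and put $\mathfrak F_0=\{f:\|Tf\|\le1\}$. Every symmetric convex body in a finite dimensional space has this form. An information operator $\mathfrak N=[L_1,\dots,L_n]$ consists of linearly independent functionals from a permissible class $\Lambda$. For $s\ge0$ let

$$(2.1)\qquad U_s(y)=\{Sf:\mathfrak Nf=y,\ \|Tf\|\le1+s\},\qquad U(y)=U_0(y).$$

The radius of a set $U\subset\mathfrak F_2$ is $\operatorname{rad}U=\inf_g\sup_{u\in U}\|g-u\|$. The local error of an algorithm $\varphi$ is $e(\varphi,y)=\sup_{u\in U(y)}\|\varphi(y)-u\|$. The suprema over $y\in\mathfrak N(\mathfrak F_0)$ of

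$$e(\varphi,y),\qquad \operatorname{rad}U(y),\qquad e(\varphi,y)/\operatorname{rad}U(y)$$

are the global error $e(\varphi)$, the radius of information $r(\mathfrak N)$, and the deviation of $\varphi$. One has $r(\mathfrak N)=\inf_\varphi e(\varphi)$. Define

$$(2.2)\qquad \nu(y)=\inf\{\|Tf\|:\mathfrak Nf=y\},\qquad \delta(y)=1-\nu(y).$$

An element attaining the infimum is a spline. The number $\delta(y)$ measures the distance from $y$ to the boundary of $\mathfrak N(\mathfrak F_0)$. We assume that all permissible information operators satisfy

$$(2.3)\qquad \nu(y)=0\ \text{ implies }\ y\in\mathfrak N(\ker T).$$

This holds if splines exist. It also holds if the $L_i$ are bounded on $\mathfrak F_0$, since $\nu$ is then a norm.

**Definition 2.1**

A *program* is a rooted tree, possibly infinite. Each inner node performs one of the following *steps*:

(i) the evaluation of $L(f)$ for a functional $L\in\Lambda$ attached to the node;

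(ii) one of the operations $+,-,\times,/$ on two real numbers;

(iii) a test $a<b$, with one successor for each outcome;

(iv) the addition of two elements of $\mathfrak F_2$, or the multiplication of one by a number.

An operand is either an earlier result or is *precomputed*, that is, an arbitrary number or element attached to the node. A leaf returns an element of $\mathfrak F_2$, either an earlier result or a precomputed one. No division by zero may occur for $f\in\mathfrak F_0$. A step (i) costs $c\ge1$. The other steps cost one and are called *combinatory*. ■

**Remark 2.1**

The functionals and the precomputed quantities may depend on the outcomes of all earlier tests. In this sense the information is adaptive. The floor function, computed addresses, roots and transcendental functions are not primitives. The choice matters: with the floor function and table access at unit cost, the rounding in Theorem 3.1(a) would take $O(n)$ steps. ■

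Let $m(\varepsilon)$ be the least cardinality of a permissible $\mathfrak N$ with $r(\mathfrak N)\le\varepsilon$. Let $\operatorname{comp}(\varepsilon)$ be the least worst case cost of a program which stops with error at most $\varepsilon$ for all $f\in\mathfrak F_0$. The familiar bound

$$\operatorname{comp}(\varepsilon)\ge c\,m(2\varepsilon)$$

follows by considering the functionals evaluated for $f=0$. If a linear algorithm reaches error $\varepsilon$ with $m(\varepsilon)$ functionals, then $\operatorname{comp}(\varepsilon)\le(c+2)m(\varepsilon)$.

A *path* runs from the root to a leaf. An element $f\in\mathfrak F_1$, not necessarily in $\mathfrak F_0$, *follows* the path if all its divisions are legal and all its tests have the prescribed outcomes.

In Sections 4 to 6 we have $f=(x,z)\in\mathbb R^d\times\mathbb R^M$, and $Sf$ is either $z$ or $(x,z)$ with the Euclidean norm. For such problems the *shape* of a path records the kind of each step, the outcome of each test, and the origin of each operand in steps (ii) and (iii). The *parameters* of a path are the precomputed numbers in steps (ii) and (iii), and the $d$ coefficients of each functional $x\mapsto L(x,0)$. When only coordinates may be evaluated, we count the choice of coordinate as part of the shape, so evaluations contribute no parameters.

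**Lemma 2.1**

For such a problem, let $\pi$ be a path with at most $D$ steps.

(a) There is a subspace $E\subset\mathbb R^M$ with $\dim E\le2D+1$ and the following property. If $(x,0)$ follows $\pi$ and $z\perp E$, then $(x,z)$ follows $\pi$ and the error at $(x,z)$ is at least $|z|$.

(b) Whether $(x,0)$ follows $\pi$ is decided by the signs of at most $2D$ polynomials in $x$ and the parameters. They have integer coefficients and degree at most $2^D$ in the parameters. The polynomials and the decision rule depend only on the shape.

**Proof**

Let $E$ be spanned by the $z$-parts of the functionals and of the precomputed elements on $\pi$. A vector $z\perp E$ changes no evaluation. The $z$-part of the output lies in $E$. This proves (a).

For (b), write each evaluated or precomputed number as a fraction with denominator one. Carry out the arithmetic on fractions without cancelling, and form $a-b$ for each test $a<b$. A step at most doubles the degree in the parameters. The element follows $\pi$ iff all denominators are nonzero and the fractions formed at the tests have the required signs. ■

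## 3. ALGORITHMS WITH PRECOMPUTING

We first choose coordinates for the data. The proof is the determinant argument of John, in the operator form found in Lewis [79].

**Lemma 3.1**

There are $d\le n$ and $f_1,\dots,f_n\in\mathfrak F_1$ such that the $\mathfrak Nf_i$ form a basis of $\mathbb R^n$ and, for $y=\sum x_i\mathfrak Nf_i$ and $x'=(x_1,\dots,x_d)$,

$$(3.1)\qquad \Big\|T\sum_{i=1}^n x_if_i\Big\|\le|x'|\le2\sqrt n\,\nu(y).$$

**Proof**

Put $Z=\mathfrak N(\ker T)$ and $d=n-\dim Z$. Choose $f_{d+1},\dots,f_n\in\ker T$ whose images form a basis of $Z$. We may suppose $d\ge1$. Let $q:\mathbb R^n\to\mathbb R^d$ be linear with kernel $Z$.

Call a linear map $J:\mathbb R^d\to\mathfrak F_1$ admissible if $\|TJv\|\le|v|$ for all $v$. The supremum of $|\det(q\mathfrak NJ)|$ over admissible maps is positive, and it is finite by (2.3). Take $J$ attaining at least $0.9$ of the supremum, and put $f_i=Je_i$ for $i\le d$. This gives a basis and the first inequality.

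Let $\|Tf\|\le1$, and suppose $\mathfrak Nf$ has $x'=\rho u$ with $\rho>0$ and $|u|=1$. The map

$$J'v=(1-1/d)^{1/2}J\big(v-\langle v,u\rangle u\big)+d^{-1/2}\langle v,u\rangle f$$

is admissible by the Cauchy–Schwarz inequality. Passing from $J$ to $J'$ multiplies the determinant by

$$(1-1/d)^{(d-1)/2}d^{-1/2}\rho\ \ge\ \rho/\sqrt{ed}.$$

Hence $\rho\le\sqrt{ed}/0.9\le2\sqrt n$. The second inequality follows by homogeneity. ■

Computing $x$ from $y$ takes fewer than $2n^2$ steps. If $\Lambda$ is a linear space, the $x_i$ are themselves values of permissible functionals and can be evaluated in place of $y$.

**Theorem 3.1**

Let $\mathfrak N$ have cardinality $n$ and finite radius, assume (2.3), and let $0<\eta\le1$. Suppose the coordinates $x$ are given.

(a) There is an algorithm with $e(\varphi)\le(1+\eta)\,r(\mathfrak N)$ which takes at most

$$n\log(\sqrt n/\eta)+9n$$

combinatory steps.

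(b) There is an algorithm which, for every $y$ with $\delta(y)>0$, satisfies $e(\varphi,y)\le(1+\eta)\operatorname{rad}U(y)$ and takes at most

$$n\log\frac{\sqrt n}{\eta\,\delta(y)}+11n$$

combinatory steps.

**Proof**

For $i\le d$ find the integer part of $x_i$ by comparing it with $0$, and then with $1,2,\dots$ or with $-1,-2,\dots$. This takes at most $|x_i|+2$ tests. By (3.1) the total is at most $\sqrt n\,|x'|+2n\le4n$.

Then proceed in rounds, each of which halves the $d$ intervals found so far. After $j$ rounds the node reached determines a cube $C$ containing $x'$, of diameter at most $\tau=2^{-j}\sqrt n$.

For each cube that can be reached, fix a point $y^C\in\mathfrak N(\mathfrak F_0)$ leading to it, with coordinates $x^C$. Fix also an element $g_C$ whose distance from every point of $U_\tau(y^C)$ is at most $(1+\tau)\operatorname{rad}U_\tau(y^C)$. If this radius is zero, the set is a single point and we take that point. On stopping at $C$ the program returns

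$$\varphi(y)=\Big(g_C-\sum_i x_i^C\,Sf_i\Big)+\sum_i x_i\,Sf_i.$$

The bracket and the $Sf_i$ are precomputed, so this takes $2n$ steps.

The element $h=\sum(x_i-x_i^C)f_i$ satisfies $\mathfrak Nh=y-y^C$ and $\|Th\|\le\tau$. Hence $|\delta(y)-\delta(y^C)|\le\tau$ and

$$U(y)\subset Sh+U_\tau(y^C)\subset U_{2\tau}(y).$$

Since $\varphi(y)=g_C+Sh$, we obtain

$$(3.2)\qquad e(\varphi,y)\le(1+\tau)\operatorname{rad}U_\tau(y^C)\le(1+\tau)\operatorname{rad}U_{2\tau}(y).$$

For (a), stop after $\lceil\log(3\sqrt n/\eta)\rceil$ rounds, so that $\tau\le\eta/3$. We have $U_\tau(y^C)=(1+\tau)\,U\big(y^C/(1+\tau)\big)$. Thus the error is at most $(1+\tau)^2r(\mathfrak N)\le(1+\eta)r(\mathfrak N)$. There are at most $\log(\sqrt n/\eta)+3$ rounds, which gives the stated count.

For (b), let $0<\delta'<\delta(y)$ and choose $\sigma$ with $\mathfrak N\sigma=y$ and $\|T\sigma\|\le1-\delta'$. If $\mathfrak Nf=y$ and $\|Tf\|\le1+2\tau$, then $(2\tau\sigma+\delta'f)/(2\tau+\delta')$ lies in $\mathfrak F_0$ and has information $y$. So $U_{2\tau}(y)$ lies in a translate of $(1+2\tau/\delta')U(y)$. Letting $\delta'\to\delta(y)$ and using (3.2), we get

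$$(3.3)\qquad e(\varphi,y)\le(1+\tau)\big(1+2\tau/\delta(y)\big)\operatorname{rad}U(y).$$

Stop at the first cube with $8\tau\le\eta\,\delta(y^C)$. This is a property of the node, so no step is spent on it. At such a cube $\tau\le\eta/8$ and $\delta(y)\ge7\tau/\eta$, and the factor in (3.3) is at most $1+\eta$. The stopping condition holds as soon as $9\tau\le\eta\,\delta(y)$. Hence there are at most $\log\big(\sqrt n/(\eta\delta(y))\big)+5$ rounds. ■

**Corollary 3.1**

Assume (2.3), and let $1\le m=m(\varepsilon)<\infty$ and $0<\eta\le1$. If $\Lambda$ is a linear space, then

$$\operatorname{comp}\big((1+\eta)\varepsilon\big)\le cm+m\log(\sqrt m/\eta)+9m.$$

For arbitrary $\Lambda$ the same holds with $2m^2$ added on the right. ■

**Remark 3.1**

The program in (a) has up to $(128\sqrt n/\eta)^n$ leaves, so it is not a practical method. Theorem 5.1 will show that $n^{(1/2-o(1))n}$ leaves can be necessary even if $n^2$ steps are allowed. ■

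## 4. A CONVEX BODY BUILT FROM RANDOM SIGNS

In Sections 4 to 6, $n\ge n_0$ for a sufficiently large absolute constant $n_0$, and

$$2\le k\le n^{1/4},\qquad M=n^8,\qquad R=5\sqrt{n\ln n}.$$

Given $\theta_1,\dots,\theta_M\in\{-1,1\}^n$, let $\Theta y\in\mathbb R^M$ have coordinates $\langle\theta_i,y\rangle/R$. Note that $\|\Theta y\|_\infty\le|y|$. Let $B$ be the set of $(y,z)\in\mathbb R^n\times\mathbb R^M$ such that $|y|\le n$ and, for some $w\in\mathbb R^M$,

$$(4.1)\qquad \|w-\Theta y\|_\infty\le2,\qquad \|w\|_1\le k,\qquad |z-w|\le\sqrt k.$$

This is a symmetric convex body. To recover $z$ from $y$, one must find out which coordinate of $\Theta y$, if any, is large.

We say that $Q\subset\mathbb R^n$ *exposes* the index $i$ if some $y\in Q$ satisfies $|y|\le\sqrt n$ and $\|\Theta y-ke_i\|_\infty\le1$. We call $Q$ *rich* if it exposes at least $n^6/4$ indices.

**Lemma 4.1**

(i) On $B$ we have $|z|\le2k$. For fixed $y$, the vectors $z$ with $(y,z)\in B$ lie in a ball of radius $4\sqrt k$.

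(ii) If $|y|\le n$ and $\|\Theta y\|_\infty\le2$, then $(y,0)\in B$.

(iii) Let $Q$ be rich and let $E\subset\mathbb R^M$ have dimension at most $2n^2+1$. Then there are $y\in Q$ and $z\perp E$ such that $|z|>k/2$ and $(y',z)\in B$ whenever $|y'-y|\le1$.

**Proof**

We have $|z|\le k+\sqrt k\le2k$. If $w$ and $w'$ are admissible in (4.1) for the same $y$, then

$$|w-w'|^2\le\|w-w'\|_\infty\|w-w'\|_1\le8k.$$

So all the vectors $z$ lie within $(\sqrt8+1)\sqrt k$ of $w$. For (ii), take $w=0$.

Since $\sum_i|P_Ee_i|^2=\dim E$, at most $k(2n^2+1)<n^6/4$ indices have $|P_Ee_i|^2>1/k$. Choose an exposed index $i$ which is not one of them, and a point $y\in Q$ which exposes it. Put $w=ke_i$ and $z=w-P_Ew$. Then (4.1) holds at every $y'$ with $|y'-y|\le1$, and $|z|^2\ge k^2-k>k^2/4$. ■

Together with Lemma 2.1(a), part (iii) says that one path cannot serve a rich set. We shall choose the signs so that many sets are rich at once. We use Hoeffding's inequality

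$$\Pr\big(|\langle\theta,a\rangle|>\lambda\big)\le2\exp\big(-\lambda^2/(2|a|^2)\big)$$

for a uniform sign vector $\theta$. We also use the Chernoff bounds: a binomial variable with mean $\mu$ is below $\mu/2$ with probability at most $e^{-\mu/8}$, and at least $2\mu$ with probability at most $e^{-\mu/3}$.

A *coupling for $Q$* is a random pair $(\theta,y)$ such that $\theta$ is uniform on $\{-1,1\}^n$, $y\in Q$, $|y|\le\sqrt n$, and

$$(4.2)\qquad \Pr\big(|\langle\theta,y\rangle-kR|\le R\big)\ge n^{-2}.$$

**Lemma 4.2**

Let $(\theta,y)$ be a coupling for $Q$, and put $\kappa(a)=\Pr(|\langle a,y\rangle|>R)$ for each fixed sign vector $a$. If $\theta_1,\dots,\theta_M$ are independent and uniform, then

$$\Pr\Big(\sum_j\kappa(\theta_j)\le\frac1{64n^2}\ \text{ and $Q$ is not rich}\Big)\le9\exp(-n^6/192).$$

**Proof**

The event depends only on the $\theta_i$, so we may generate them from independent copies $(\theta_i,y_i)$ of the coupling. Call $i$ a hit if $|\langle\theta_i,y_i\rangle-kR|\le R$. Say that $j\ne i$ spoils $i$ if $|\langle\theta_j,y_i\rangle|>R$. A hit which is not spoiled is exposed.

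Except with probability $\exp(-n^6/8)$, there are at least $n^6/2$ hits. In that case, if $Q$ is not rich, the number $X$ of spoiled indices exceeds $n^6/4$. It remains to bound the probability of the event

$$\mathcal A=\Big\{\sum_j\kappa(\theta_j)\le\frac1{64n^2},\quad X>n^6/4\Big\}.$$

Let $I$ be an independent, uniformly chosen subset of $\{1,\dots,M\}$. Let $X_I$ count the $i\in I$ spoiled by some $j\notin I$. Given all the pairs, $X_I\le X$ and the mean of $X_I$ is at least $X/4$. Hence $X_I\ge X/8$ with conditional probability at least $1/8$, and

$$\Pr(\mathcal A)\le8\Pr\Big(\sum_{j\notin I}\kappa(\theta_j)\le\frac1{64n^2},\quad X_I\ge n^6/32\Big).$$

Now condition on $I$ and on the $\theta_j$ with $j\notin I$, and suppose the first inequality holds. The $y_i$ with $i\in I$ are still independent copies of $y$. Each contributes to $X_I$ with probability at most $1/(64n^2)$. So $X_I$ is dominated by a binomial variable with mean $n^6/64$, and $\Pr(\mathcal A)\le8\exp(-n^6/192)$. ■

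Let $G=\{1/n,2/n,\dots,1\}^n$. The next construction is a discrete form of the map of Knothe [57].

**Lemma 4.3**

If $Q\subset G$ and $\#Q\ge(6kR)^n$, there is a coupling for $Q$ in which $y$ is uniform on $Q$.

**Proof**

Take $y$ uniform on $Q$ and put $\xi=ny$. Given $\xi_1,\dots,\xi_{j-1}$, let $\mu_j$ be a median of the conditional law of $\xi_j$, and let $H_j$ be the entropy of that law in natural units. Put $\zeta_j=1$ if $\xi_j>\mu_j$ and $\zeta_j=-1$ if $\xi_j<\mu_j$. Break a tie with a fresh coin, biased so that $\zeta_j$ is conditionally fair.

Each $\zeta_j$ is fair given the earlier coordinates and coins. Therefore $\zeta$ is uniform on $\{-1,1\}^n$. Moreover, $\zeta_j\xi_j$ and $|\xi_j-\mu_j|$ have the same conditional mean, which we call $a_j$.

Add to $\xi_j-\mu_j$ an independent variable uniform on $[-\frac12,\frac12]$. The conditional density obtained has entropy $H_j$ and mean absolute value at most $a_j+\frac14$. For a given mean absolute value $\alpha$, the largest entropy is $\ln(2e\alpha)$, that of the two-sided exponential density. Hence $a_j\ge e^{H_j}/(2e)-\frac14$.

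The chain rule gives $\sum_j\mathbb EH_j=\ln\#Q$. By Jensen's inequality,

$$\mathbb E\langle\zeta,y\rangle=\frac1n\sum_j\mathbb Ea_j\ge\frac{(\#Q)^{1/n}}{2e}-\frac14\ge kR+1.$$

As $\langle\zeta,y\rangle\le n$, the event $\langle\zeta,y\rangle\ge kR$ has probability at least $1/n$.

Let $\zeta^l$ be $\zeta$ with all coordinates after the $l$-th negated. As $l$ runs from $0$ to $n$, the number $\langle\zeta^l,y\rangle$ moves from $-\langle\zeta,y\rangle$ to $\langle\zeta,y\rangle$ by increments of modulus at most two. On the event above it therefore lies in $[kR-2,kR]$ for some $l\ge1$. Choose $l$ independently and uniformly from $\{1,\dots,n\}$, and put $\theta=\zeta^l$. Then $\theta$ is uniform and (4.2) holds. ■

Let $\mathcal Q$ be the family of all sets

$$Q_\pi=\{y\in G:(y,0)\text{ follows }\pi\},$$

where $\pi$ is a path with at most $n^2$ steps in any program on $\mathbb R^n\times\mathbb R^M$ with arbitrary linear functionals. This family does not depend on the $\theta_i$. Let $b(y)$ be the number of $j$ with $|\langle\theta_j,y\rangle|>R$.

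**Lemma 4.4**

The vectors $\theta_1,\dots,\theta_M$ can be chosen so that:

(i) the average of $b$ over $G$ is at most $n^{-3}$;

(ii) a set $Q\in\mathcal Q$ is rich whenever $\#Q\ge(6kR)^n$ and the average of $b$ over $Q$ is at most $1/(64n^2)$;

(iii) for every subspace $W\subset\mathbb R^n$ with $\dim W\ge n/2$ there is a rich subspace $W'$ with $\|P_W-P_{W'}\|\le1/n$.

**Proof**

Choose the vectors independently and uniformly. For $y\in G$, Hoeffding's inequality gives

$$\mathbb Eb(y)\le2M\exp(-R^2/(2n))=2n^{-9/2}.$$

So (i) fails with probability at most $2n^{-3/2}$.

For (ii) we use the theorem of Warren [68], in the form given by Goldberg and Jerrum [95]: if $s\ge p$, then $s$ polynomials of degree at most $\Delta$ in $p$ real variables take at most $(8e\Delta s/p)^p$ sign vectors in $\{-,0,+\}^s$.

There are at most $(9n^4)^{n^2}$ shapes. Fix one. By Lemma 2.1(b), the set $Q_\pi$ is determined by the signs of at most $2n^2\cdot n^n$ polynomials of degree at most $2^{n^2}$ in $n^3$ parameters. Hence $\#\mathcal Q\le\exp(O(n^5))$.

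For the coupling of Lemma 4.3, the sum $\sum_j\kappa(\theta_j)$ is the average of $b$ over $Q$. By Lemma 4.2, (ii) fails with probability at most $\exp(O(n^5)-n^6/192)$.

For (iii), take a $1/n$-net, in the operator norm, of the orthogonal projections of rank at least $n/2$. At most $(2n+1)^{n^2}$ projections are needed. For $P$ in the net and a uniform sign vector $\theta$, put

$$y=kR\,\frac{P\theta}{|P\theta|^2}\quad\text{if }|P\theta|^2\ge n/4,\qquad y=0\quad\text{otherwise}.$$

Since $|P\theta|^2\le n$ and $\mathbb E|P\theta|^2\ge n/2$, the first case has probability at least $1/3$. In that case $\langle\theta,y\rangle=kR$ and $|y|\le10k\sqrt{\ln n}\le\sqrt n$. So this is a coupling for the range of $P$.

For every sign vector $a$,

$$\kappa(a)\le\Pr\big(|\langle Pa,\theta\rangle|>n/(4k)\big)\le2\exp(-\sqrt n/32).$$

Thus the condition on $\sum_j\kappa(\theta_j)$ in Lemma 4.2 always holds, and (iii) fails with probability at most $9(2n+1)^{n^2}\exp(-n^6/192)$.

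The three failure probabilities add up to less than one. ■

From now on $B$ is defined by such a choice of signs.

## 5. A LOWER BOUND FOR ARBITRARY LINEAR INFORMATION

**Theorem 5.1**

Let $n\ge n_0$ and $2\le k\le n^{1/4}$. Let $\mathfrak F_0=B$, let $S(y,z)=z$ with the Euclidean norm, and permit all linear functionals. The information $\mathfrak N(y,z)=y$ has cardinality $n$ and $r(\mathfrak N)\le4\sqrt k$. Put

$$K=\Big(\frac{\sqrt n}{60k\sqrt{\ln n}}\Big)^n.$$

A program with error at most $k/2$ either takes more than $n^2$ steps for some $f\in\mathfrak F_0$, or has more than $K$ paths followed by elements of $\mathfrak F_0$. In both cases it takes more than $\log K$ steps for some $f\in\mathfrak F_0$.

**Proof**

The bound on the radius is Lemma 4.1(i). Suppose the elements of $\mathfrak F_0$ follow at most $K=(n/(12kR))^n$ paths, each with at most $n^2$ steps.

The corresponding sets $Q_\pi$ are disjoint. By Lemma 4.1(ii) they cover every $y\in G$ with $b(y)=0$. By Lemma 4.4(i) such points make up at least a fraction $1-n^{-3}$ of $G$. For the same reason, the sets $Q_\pi$ on which the average of $b$ exceeds $1/(64n^2)$ cover at most a fraction $64/n$.

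The remaining sets cover at least half of $G$. One of them therefore satisfies

$$\#Q_\pi\ge\frac{n^n}{2K}\ge(6kR)^n,$$

and it is rich by Lemma 4.4(ii). Let $E$ be the subspace which Lemma 2.1(a) assigns to $\pi$. Lemma 4.1(iii) gives $(y,z)\in B$ with $y\in Q_\pi$, $z\perp E$ and $|z|>k/2$. The error at this element exceeds $k/2$, a contradiction.

Finally, $\log K\le n^2$, and among more than $K$ paths one has more than $\log K$ tests. ■

**Remark 5.1**

Fix $\Gamma\ge1$ and take $k=64\Gamma^2$, so that $\Gamma r(\mathfrak N)\le k/2$. Error $\Gamma r(\mathfrak N)$ then requires $\frac12n\log n-O(n\log\log n)$ steps. Thus the leading term in Theorem 3.1(a) is exact.

The difficulty does not come from the number of possible answers. Every solution used in the proof is within $\sqrt k$ of zero or of some $ke_i$, and these points can be named with $O(\log n)$ bits. ■

## 6. A LOWER BOUND FOR FUNCTION VALUES

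We now show that the cost of changing coordinates in Section 3 cannot in general be avoided. Fix an $n\times n$ matrix $A$ with $\|A\|\le1$ whose entries are algebraically independent over $\mathbb Q$. The program will see $y$ only through $u$ and $v=Au+ty$, where $t$ is small.

The next lemma says, roughly, that each linear form in $y$ which the program can detect costs $n$ precomputed numbers. Counting such numbers by transcendence degree goes back to Motzkin and Belaga; see Bürgisser, Clausen and Shokrollahi [97]. Obozov and Gasnikov [26] describe a similar bound for limiting polynomials.

**Lemma 6.1**

Let $u^1,\dots,u^n\in\mathbb Q^n$ be linearly independent, let $0<t_s\to0$, and let $\gamma_s\in\mathbb R^q$. For each $j$ let $\mathcal P_j$ be a finite set of polynomials $p(v,\gamma)$ with rational coefficients. Suppose that for each $p\in\mathcal P_j$, suitable positive multiples of

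$$y\mapsto p(Au^j+t_sy,\gamma_s)$$

converge coefficientwise to a nonzero polynomial $\bar p$. Let $W_j$ be the space of $h\in\mathbb R^n$ such that $\partial_h\bar p\equiv0$ for all $p\in\mathcal P_j$. Then

$$\sum_{j=1}^n\operatorname{codim}W_j\le q+1.$$

**Proof**

For $p\in\mathcal P_j$ choose a multi-index $\beta$ such that $\partial^\beta\bar p$ is a nonzero constant. For any multi-index $\alpha$ consider the rational function

$$(6.1)\qquad t^{|\alpha|-|\beta|}\,\frac{\partial_v^\alpha p(v^j,\gamma)}{\partial_v^\beta p(v^j,\gamma)}.$$

At $t=t_s$, $\gamma=\gamma_s$, $v^j=Au^j+t_sy$ it is defined for large $s$, and it tends to $\partial^\alpha\bar p(y)/\partial^\beta\bar p$.

A vector $h$ is orthogonal to the gradients at zero of all these limits iff all derivatives of every $\partial_h\bar p$ vanish at zero. This means $h\in W_j$. So we can select $d_j=\operatorname{codim}W_j$ functions (6.1) whose limits have linearly independent gradients at zero. These limits form a map $g_j:\mathbb R^n\to\mathbb R^{d_j}$ whose image contains an open set.

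Suppose $\sum d_j>q+1$. Consider the selected functions together with the $n^2$ coordinates of $v^1,\dots,v^n$. They are more numerous than the variables $t,\gamma,v^1,\dots,v^n$ on which they depend. Hence they satisfy a relation $\Psi=0$, where $\Psi$ is a nonzero polynomial with rational coefficients.

Substitute $t=t_s$, $\gamma=\gamma_s$, $v^j=Au^j+t_sy^j$ and let $s\to\infty$. We obtain

$$\Psi\big(Au^1,\dots,Au^n,\ g_1(y^1),\dots,g_n(y^n)\big)=0\qquad\text{for all }y^1,\dots,y^n.$$

The second group of arguments ranges over a set with nonempty interior. So every coefficient of $\Psi$ with respect to that group vanishes at $(Au^1,\dots,Au^n)$. These $n^2$ numbers generate the same field as the entries of $A$, and are therefore algebraically independent. Thus $\Psi$ is the zero polynomial, a contradiction. ■

For $0<t\le1/n$ define the symmetric convex body

$$\mathfrak F_0(t)=\{(u,\,Au+ty,\,z):|u|\le1,\ (y,z)\in B\}.$$

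We regard its elements as functions on $2n+M$ points. Let $S$ be the identity with the Euclidean norm, and permit all function values. By Lemma 4.1(i), $|f|\le3k$ on $\mathfrak F_0(t)$.

**Theorem 6.1**

Let $n\ge n_0$ and $2\le k\le n^{1/4}$. For the class $\mathfrak F_0(t)$, the first $2n$ function values have radius at most $4\sqrt k$. There is a $t$ for which every program using function values, with error at most $k/2$, takes more than $n^2/5$ steps for some $f\in\mathfrak F_0(t)$.

**Proof**

The first $2n$ values determine $y$, so Lemma 4.1(i) bounds the radius.

Suppose no $t$ has the stated property. Then along a sequence $t_s\to0$ there are programs with error at most $k/2$ and at most $D=\lfloor n^2/5\rfloor$ steps. Each program has at most $2^D$ paths with at most $D$ steps, and these have distinct shapes. Only finitely many shapes are possible. Passing to a subsequence, we may assume that the same shapes occur for all $s$. A shape $\pi$ then names one path in each program, with parameters $\gamma_s\in\mathbb R^{2D}$.

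Choose $n2^D$ rational vectors $u$ in the unit ball, any $n$ of which are linearly independent. For each such $u$, each $\pi$, and each polynomial $p$ which Lemma 2.1(b) assigns to $\pi$, consider

$$y\mapsto p(u,Au+t_sy,\gamma_s).$$

These are finitely many sequences of polynomials of bounded degree. Along a further subsequence, each either vanishes identically for all $s$ or, after division by the largest modulus of its coefficients, converges to a nonzero polynomial $\bar p$. Choose $y_0$ with $|y_0|\le\frac12$ at which no $\bar p$ vanishes.

The element $(u,Au+t_sy_0,0)$ belongs to $\mathfrak F_0(t_s)$ by Lemma 4.1(ii). The signs which determine its path are constant for large $s$, so it eventually follows a fixed $\pi(u)$. Some $\pi$ occurs for $n$ of the vectors $u$.

Apply Lemma 6.1 to these $n$ vectors, with $q=2D$. For one of them, say $u$, all the limit polynomials belonging to $\pi$ are constant along a subspace $W$ of codimension at most $(2D+1)/n\le n/2$. For $h\in W$ we have $\bar p(y_0+h)=\bar p(y_0)\ne0$. Hence, for each $h\in W$,

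$$(6.2)\qquad \big(u,\,Au+t_s(y_0+h),\,0\big)\ \text{ follows $\pi$ for all large $s$}.$$

Take $W'$ from Lemma 4.4(iii), and a finite rich set $Q\subset W'$ inside the ball of radius $\sqrt n$. Fix $s$ so large that (6.2) holds for $h=P_Wy$ and all $y\in Q$. Let $E$ be the subspace of Lemma 2.1(a) for this path of the $s$-th program. Take $y\in Q$ and $z\perp E$ from Lemma 4.1(iii).

The point $y'=y_0+P_Wy$ satisfies $|y'-y|\le\frac12+n^{-1/2}\le1$. So $(u,Au+t_sy',z)$ belongs to $\mathfrak F_0(t_s)$. By Lemma 2.1(a) the error at this element is at least $|z|>k/2$, a contradiction. ■

## 7. RELATION TO INFORMATION COMPLEXITY

The examples so far depend on $n$. We combine them into single problems for which the gap holds for all small $\varepsilon$. The symbol $\asymp$ denotes equality up to positive factors which may depend on $c$ but not on $\varepsilon$.

**Theorem 7.1**

In the model of Definition 2.1 there are two linear problems, each with $S$ a compact operator from a Banach space into $\ell_2$ and with $m(\varepsilon)\asymp\varepsilon^{-56}$, such that as $\varepsilon\to0$:

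(a) in the first, all continuous linear functionals are permitted and

$$\operatorname{comp}(\varepsilon)\asymp m(\varepsilon)\log m(\varepsilon);$$

(b) in the second, $S$ is the embedding of a space of functions on a countable set, function values are permitted, and

$$\operatorname{comp}(\varepsilon)\asymp m(\varepsilon)^2.$$

**Proof**

Use Theorem 5.1 for (a) and Theorem 6.1 for (b). For each $n_j=2^j\ge n_0$ take the example with $k_j=n_j^{1/4}$, and multiply its class by $n_j^{-1/56}/k_j$. Call the result block $j$. It has the following properties.

- Its solutions have norm at most $3n_j^{-1/56}$.
- At most $2n_j$ coordinates give radius at most $4n_j^{-1/56-1/8}=4n_j^{-1/7}$.
- All its coordinates, at most $2n_j^8$ in number, give radius zero.

Let $\mathfrak F_0$ be the product of these classes, that is, the unit ball of the $\ell_\infty$-sum of the blocks. Let $S$ act blockwise into the $\ell_2$-sum. By the first property $S$ is compact. The permitted functionals are bounded on $\mathfrak F_0$, so (2.3) holds.

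Given $J$, read all coordinates of the blocks $j\le J/8$. For $J/8<j\le J$, read the coordinates named in the second property. This uses $O(2^J)$ functionals, and the square of the radius is at most

$$16\sum_{j>J/8}2^{-2j/7}+9\sum_{j>J}2^{-2j/56}=O\big(2^{-2J/56}\big).$$

Hence $m(\varepsilon)=O(\varepsilon^{-56})$.

A program for the whole problem gives a program for block $j$, with no larger error, if we set the other blocks to zero and project the precomputed elements. Undoing the scaling turns $D$ steps into at most $2D+1$. Take the largest $j$ with $\varepsilon\le\frac12n_j^{-1/56}$. Theorems 5.1 and 6.1 show that $\operatorname{comp}(\varepsilon)$ is at least of order $\varepsilon^{-56}\log(1/\varepsilon)$ in (a), and of order $\varepsilon^{-112}$ in (b).

By Corollary 3.1 with $\eta=1$, $\operatorname{comp}(2\varepsilon)$ is $O(m(\varepsilon)\log m(\varepsilon))$ in (a) and $O(m(\varepsilon)^2)$ in (b). This gives the matching upper bounds on the complexity. It also forces $m(\varepsilon)$ to be at least of order $\varepsilon^{-56}$. ■

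We have made no attempt to lower the exponent 56.

## 8. THE COST OF FINITE DEVIATION

Suppose $e(\varphi,y)\le\Gamma\operatorname{rad}U(y)$ whenever $\delta(y)\ge\frac12$. Then $y\mapsto2\varphi(y/2)$ has global error at most $2\Gamma r(\mathfrak N)$ and needs only $\operatorname{card}(\mathfrak N)+1$ more steps. So the bounds of Sections 5 and 6 apply to algorithms with bounded deviation, even if the data stay far from the boundary. It remains to account for the term $n\log(1/\delta)$ in Theorem 3.1(b).

**Theorem 8.1**

For every $n\ge2$ there is a linear problem with $\mathfrak F_2=\ell_2$, and an information operator of cardinality $n$, with the following property. Suppose a program computes $\varphi(y)$ from $y$, and for some $\Gamma<\infty$ we have $e(\varphi,y)\le\Gamma\operatorname{rad}U(y)$ whenever $\delta(y)>0$. Let $D(\delta)$ be the supremum of its number of steps over $\delta(y)\ge\delta$. Then

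$$\liminf_{\delta\to0}\frac{D(\delta)}{\log(1/\delta)}\ge\frac{n-1}2.$$

**Proof**

Let $\mathfrak F_1$ be the finitely supported signed measures on the unit sphere of $\mathbb R^n$, and let $\|Tf\|$ be the total variation. Put $\mathfrak Nf=\int x\,df(x)$. Splines exist and $\nu(y)=|y|$.

For $j\ge1$ let $X_j$ be a maximal subset of the sphere such that the open balls of radius $4^{-j}$ about the points $\pm a$, $a\in X_j$, are disjoint. The balls of twice that radius cover the sphere. So $\#X_j\ge c_n4^{j(n-1)}$ for some $c_n>0$. With orthonormal vectors $e_{j,a}$ define

$$\psi_j(x)=2^{-j}\sum_{a\in X_j}\Big[(1-4^j|x-a|)_+-(1-4^j|x+a|)_+\Big]e_{j,a}.$$

Put $\psi=\sum_j\psi_j$ and $Sf=\int\psi\,df$. The map $\psi$ is odd and $\|\psi(x)\|\le1$. Also

$$\|\psi_j(x)-\psi_j(x')\|\le2\min\big(2^{-j},\,2^j|x-x'|\big),$$

and summing over $j$ gives $\|\psi(x)-\psi(x')\|\le8|x-x'|^{1/2}$.

Let $f\in\mathfrak F_0$ have information $y=(1-\delta)a$, where $|a|=1$ and $0<\delta<1$. Replace each negative atom by a positive one at the opposite point. This changes neither $\mathfrak Nf$ nor $Sf$. The total mass now lies in $[1-\delta,1]$, and $\int|x-a|^2df\le2\delta$. By Hölder's inequality,

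$$\|Sf-\psi(a)\|\le8(2\delta)^{1/4}+\delta\le11\delta^{1/4}.$$

Therefore $\operatorname{rad}U(y)\le11\delta^{1/4}$ and $\|\varphi(y)-\psi(a)\|\le11(\Gamma+1)\delta^{1/4}$.

For small $\delta$, let $j$ be the largest integer with $11(\Gamma+1)\delta^{1/4}\le2^{-j-1}$. Then $4^j$ is of order $\delta^{-1/2}$. We may assume that $D=D(\delta)$ is finite.

Project the outputs of one path onto the span of the $e_{j,a}$, $a\in X_j$. They lie in a subspace $E$ of dimension at most $2D+1$. For $a\in X_j$ we have $\psi_j(a)=2^{-j}e_{j,a}$. So if the data $(1-\delta)a$ follow this path, $e_{j,a}$ is within $\frac12$ of $E$, and $|P_Ee_{j,a}|^2\ge\frac34$. This can hold for at most $\frac43(2D+1)$ points $a$. There are at most $2^D$ paths with at most $D$ steps, so

$$\tfrac43(2D+1)\,2^D\ge\#X_j\ge c'\,\delta^{-(n-1)/2},$$

where $c'>0$ depends only on $n$ and $\Gamma$. The assertion follows. ■

In particular, for this problem no algorithm with finite deviation has bounded combinatory complexity.

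## 9. SUMMARY

All conclusions refer to the model of Definition 2.1, and the upper bounds assume (2.3).

For question (1.1), an error arbitrarily close to the radius of information can be reached with $\frac12n\log n+O(n)$ combinatory steps when the permissible functionals form a linear space, and with $O(n^2)$ steps in general. The leading term of the first bound and the order of the second are best possible. A local error arbitrarily close to the local radius can be reached, for data with $\delta(y)>0$, with $n\log(1/\delta(y))+O(n)$ further steps. For $n\ge2$ this order is also best possible.

For question (1.2), the complexity of a linear problem need not be proportional to $m(\varepsilon)$. It can have order $m(\varepsilon)\log m(\varepsilon)$ for arbitrary linear information and order $m(\varepsilon)^2$ for function values. It cannot have larger order once $\varepsilon$ is relaxed by a fixed factor.

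Our examples are constructed for the purpose, and the second relies on very ill-conditioned information. We do not know whether a classical smoothness class shows either gap. We have not treated randomized programs or programs with further primitives.
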